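# Node Similarities at Low Degree: The Optimal Dimension for Polynomially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian projection of the adjacency rows of an $n$-node graph to $O(\varepsilon^{-2}\log n)$ dimensions preserves all cosine similarities up to $\varepsilon$, whatever the degrees. We ask whether nodes of small degree can be embedded more cheaply. For $\varepsilon\le n^{-\gamma}$, with $\gamma>0$ fixed, we prove that the optimal worst-case dimension for the nodes of degree at most $c$ has order
$$\min\Big\{n,\ \frac{c^2}{\varepsilon^2},\ \frac{\log(2+\varepsilon^2n)}{\varepsilon^2}\Big\}.$$
The lower bound holds for all embeddings, including nonlinear ones that depend on the graph. For $n^{-1/2+\gamma}\le\varepsilon\le n^{-\gamma}$, this gives a threshold at degree $\sqrt{\log n}$. Below it, the Gaussian dimension can be reduced by a factor of order $(\log n)/c^2$ and no more. Above it, only constants can be gained. For larger $\varepsilon$ we prove partial results.

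## 1 Introduction

*Node embeddings* are often computed by multiplying the adjacency matrix $A$, or the transition matrix $T$, by a random matrix. The Johnson–Lindenstrauss (JL) lemma [2] then controls the error.

*The role of the degrees* in this method was studied by Tadić, Becker and Neville [1]. They separate the set $L_c$ of nodes of degree at most $c$ from the nodes of high degree, and show that projected dot products between the two classes are unreliable. For cosine similarity, they obtain error $\varepsilon(1-\rho^2)$ at true similarity $\rho$, in dimension $O(\varepsilon^{-2}\log n)$. No degree appears in that guarantee.

*The question we study* is whether a degree should appear. Most nodes of a power-law graph lie in $L_c$ for small $c$. We ask how many dimensions their similarities require when any embedding is allowed.

*Our contributions* are the following.

1. For $\varepsilon\le n^{-\gamma}$, we determine the *optimal dimension for every degree bound* $c$, up to constants depending on $\gamma$ (Theorem 2.1). The new part is a lower bound of order $c^2/\varepsilon^2$.
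2. We develop a *lifting argument* that turns errors among nodes of degree one into errors $c$ times larger among nodes of degree $c$. It applies to nonlinear embeddings.
3. We give *partial results for larger errors*, assuming $\varepsilon\ge n^{-1/2+\gamma}$ (Corollary 2.4). If $\varepsilon\le(\log n)^{-4}$, every embedding needs the JL dimension at degree $\log n$. If $\varepsilon\le1/100$, every linear embedding needs it at degree $\sqrt{\log(1/\varepsilon)}$.

*Earlier work* covers the two ends of the degree range. At degree one, the problem is that of nearly orthogonal vectors. Welch [3] and Alon [4] give the lower bound $\Omega(\min\{n,\varepsilon^{-2}\log n/\log(1/\varepsilon)\})$, which algebraic constructions [8, 9] attain when $\varepsilon\le n^{-\gamma}$. For unrestricted vectors, the optimal dimension has order $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$. The lower bound is due to Larsen and Nelson [5] and Alon and Klartag [6], and the upper bound to Jain [7].

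The closest result to ours is [5]. Its hard vectors are also normalized indicators of sets. Its encoding argument recovers each set from approximate dot products, and it uses sets of size $\Theta(\varepsilon^{-2})$. For $n^{-1/2+\gamma}\le\varepsilon\le n^{-\gamma}$ this size is a power of $n$. We reduce it to $\sqrt{\log n}$, the smallest possible order. Sparse vectors have also been studied for other objectives: the column sparsity of projections [10], and average-case or $\ell_p$ guarantees [11].

Our lifting splits a signed test into two distributions and takes products, an idea used to compose dual witnesses for approximate degree [12]. We also use the four-cycle norm from the theory of quasirandom graphs [13] and the counting argument of Kővári, Sós and Turán [14].

## 2 Embeddings of Low-Degree Nodes

**Table 1: Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
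| $n$ | bound on the number of nodes | $q$ | embedding dimension |
| $d_u$ | degree of $u$ | $X_u$ | embedding of $u$ |
| $n_{uv}$ | number of common neighbors | $R$ | $q\times n$ matrix |
| $L_c$ | $\{u:1\le d_u\le c\}$ | $(\cdot,\cdot)$ | dot product |

Graphs are simple and undirected, and logarithms are natural. Degrees outside $L_c$ are unrestricted. The cosine similarity of two rows of $A$, or of $T$, is $\rho_{uv}=n_{uv}/\sqrt{d_ud_v}$. An *$\varepsilon$-embedding* of $L_c$ is a family of unit vectors $X_u\in\mathbb R^q$ with
$$|(X_u,X_v)-\rho_{uv}|\le\varepsilon\qquad\text{for all }u,v\in L_c.$$
It is *linear* if $X_u=A_{u*}R^\top/\|A_{u*}R^\top\|$ for some matrix $R$, which may depend on the graph.

Let $Q_c(n,\varepsilon)$ be the least $q$ for which every graph with at most $n$ nodes has an $\varepsilon$-embedding of $L_c$. Define $Q_c^{\rm lin}(n,\varepsilon)$ in the same way for linear embeddings. Both are nondecreasing in $c$, and $Q_c\le Q_c^{\rm lin}\le n$. The symbol $\asymp_\gamma$ hides positive factors depending only on $\gamma$.

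**Theorem 2.1.** *Fix $\gamma>0$. For all integers $n\ge2$, $c\ge1$ and all $0<\varepsilon\le\min\{1/2,n^{-\gamma}\}$,*
$$Q_c(n,\varepsilon)\ \asymp_\gamma\ Q_c^{\rm lin}(n,\varepsilon)\ \asymp_\gamma\ \min\Big\{n,\ \frac{c^2}{\varepsilon^2},\ \frac{\log(2+\varepsilon^2n)}{\varepsilon^2}\Big\}.\tag{1}$$

### 2.1 Upper bound

The matrices of DeVore [8] give the second term of (1). They also retain the factor $1-\rho^2$ of [1].

**Proposition 2.2.** *Under the assumptions of Theorem 2.1, there is a matrix $R$ with $O_\gamma(c^2/\varepsilon^2)$ rows whose linear embedding satisfies*
$$|(X_u,X_v)-\rho_{uv}|\le\varepsilon(1-\rho_{uv}^2)\qquad(u,v\in L_c)$$
*in every graph on $n$ nodes.*

*Proof.* Let $k=\lceil1/\gamma\rceil$, and choose a prime $p\in[40ck/\varepsilon,\,80ck/\varepsilon]$. There are $p^{k+1}\ge n$ polynomials of degree at most $k$ over $\mathbb F_p$. Take $n$ of them, and let the columns of $R$ be the normalized indicators of their graphs in $\mathbb F_p^2$. Then $q=p^2$, and distinct columns have dot product in $[0,k/p]$. By Gershgorin's theorem, every principal submatrix of $R^\top R$ of order at most $2c$ is within $\delta=\varepsilon/20$ of the identity in operator norm.

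Write $\rho=\rho_{uv}$ and $\rho'=(X_u,X_v)$. We get $|\rho'-\rho|\le2\delta/(1-\delta)\le3\delta$, which suffices if $\rho\le1/2$. If $\rho>1/2$, compare the Gram determinants of the two rows before and after projection. This gives $1-\rho'^2=\kappa(1-\rho^2)$, with $\kappa$ between $\big(\frac{1-\delta}{1+\delta}\big)^2$ and $\big(\frac{1+\delta}{1-\delta}\big)^2$. Hence
$$|\rho'-\rho|\le\frac{5\delta(1-\rho^2)}{\rho+\rho'}\le10\delta(1-\rho^2).\qquad\square$$

### 2.2 Lower bounds

**Theorem 2.3.** *There is an absolute constant $C_0\ge1$ for which the following hold.*

*(a) Quadratic bound. If $c\ge2$, $\varepsilon\le e^{-C_0c^2}$ and $n\ge e^{C_0c^2}/\varepsilon^2$, then*
$$Q_c(n,\varepsilon)\ge10^{-6}c^2/\varepsilon^2.$$

*(b) Larger errors. If $c\ge2$, $\varepsilon\le c^{-4}$ and $n\ge(2^c/\varepsilon)^{C_0}$, then*
$$Q_c(n,\varepsilon)\ge10^{-5}c/\varepsilon^2.$$

*(c) Linear embeddings. If $c\ge1$, $\varepsilon\le1/100$ and $n\ge\varepsilon^{-C_0}$, then*
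$$Q_c^{\rm lin}(n,\varepsilon)\ge\frac{\log n}{C_0\varepsilon^2}\min\Big\{1,\frac{c^2}{\log(1/\varepsilon)}\Big\}.$$

The proofs are in §B.I–B.III. The following heuristic explains (a). Errors between nodes of degree one have typical size at least $q^{-1/2}$. Under a linear map, the error between two nodes of degree $c$ is roughly the sum of $c^2$ such errors, divided by $c$. When their signs agree, it is about $c/\sqrt q$. Agreement has probability about $2^{-c^2}$, so it should occur among $n$ nodes as long as $c^2\lesssim\log n$.

A nonlinear embedding could try to repair these rare pairs. To exclude this, we build a signed average over pairs that detects the linear error and nearly annihilates every available repair.

*Proof of Theorem 2.1.* We have $Q_c^{\rm lin}\le n$, and Proposition 2.2 gives the second upper bound. For the third, we use [7, Theorem 1.1]: for $0<\eta<1/2$, any $N\ge2$ Euclidean points admit a linear map of distortion at most $1+\eta$ into dimension $O(\eta^{-2}\log(2+\eta^2N))$. Apply it to the origin and the normalized rows, with $\eta$ a small multiple of $\varepsilon$. Polarization and normalization give a linear $\varepsilon$-embedding.

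For the lower bound, first take a perfect matching on $m=2\lfloor n/2\rfloor$ nodes. Its rows are orthonormal. The Gram matrix of an embedding has trace $m$ and rank at most $q$, so $1/q\le\varepsilon^2+1/m$. Thus $Q_c\ge\frac14\min\{n,\varepsilon^{-2}\}$.

Put $\ell=\min\{\log(1/\varepsilon),\log(\varepsilon^2n)\}$, and recall that $\log(1/\varepsilon)\ge\gamma\log n$. If $c=1$ or $\ell<4C_0$, the minimum in (1) is $O_\gamma(\min\{n,\varepsilon^{-2}\})$, and we are done. Otherwise $\ell\asymp_\gamma\log(2+\varepsilon^2n)$. The claim then follows from Theorem 2.3(a), applied with degree $\min\{c,\lfloor\sqrt{\ell/C_0}\rfloor\}\ge2$. $\square$

**Corollary 2.4.** *Fix $\gamma\in(0,1/2)$, let $n$ be sufficiently large, and let $\varepsilon\ge n^{-1/2+\gamma}$.*

*(a) If $\varepsilon\le(\log n)^{-4}$ and $c\ge\log n$, then $Q_c(n,\varepsilon)\asymp_\gamma\varepsilon^{-2}\log n$.*

*(b) If $\varepsilon\le1/100$ and $c^2\ge\log(1/\varepsilon)$, then $Q_c^{\rm lin}(n,\varepsilon)\asymp_\gamma\varepsilon^{-2}\log n$.*

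*Proof.* The upper bounds follow from the JL lemma. If $\varepsilon\le n^{-1/(2C_0)}$, both lower bounds follow from Theorem 2.1. Otherwise, use Theorem 2.3(b) with degree $\lfloor\log n/(2C_0)\rfloor$ for (a), and Theorem 2.3(c) for (b). $\square$

*Remark.* The proof of Proposition 2.2 works for any $n$ unit columns whose dot products are at most $\varepsilon/(40c)$ in absolute value. An improvement of Theorem 2.3(c) by an unbounded factor would therefore improve the Welch–Alon bound for nearly orthogonal vectors.

## 3 Application to Fixed Dimension and to the Dot Product

When the dimension is fixed in advance, Theorem 2.1 identifies the best possible error.

**Corollary 3.1.** *Fix $\beta\in(0,1)$, let $n$ be sufficiently large, and let $q=\lfloor n^\beta\rfloor$. The smallest cosine error on $L_c$ that can be guaranteed in dimension $q$, over all graphs on $n$ nodes, is*
$$\asymp_\beta\ \frac{\min\{c,\sqrt{\log n}\}}{\sqrt q}.$$

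*Proof.* For $n^{-(1+\beta)/4}\le\varepsilon\le n^{-\beta/4}$, formula (1) reads $Q_c(n,\varepsilon)\asymp_\beta\min\{c^2,\log n\}/\varepsilon^2$. For large $n$, this interval contains any fixed multiple of the displayed quantity. Solve for $\varepsilon$ and use monotonicity. $\square$

The dot product guarantees of [1] have the form
$$|(X_u,X_v)-(P_{u*},P_{v*})|\le\varepsilon\|P_{u*}\|\|P_{v*}\|,\qquad P\in\{A,T\},\tag{2}$$
where the vectors $X_u$ are not normalized.

**Corollary 3.2.** *Let $\varepsilon\le\min\{1/16,n^{-\gamma}\}$ and $P\in\{A,T\}$. The least dimension in which (2) can always be achieved for all $u,v\in L_c$, including $u=v$, has the order given in (1).*

*Proof.* Scaling an $\varepsilon$-embedding by the norms $\|P_{u*}\|$ gives (2). Conversely, normalizing vectors that satisfy (2) gives a $4\varepsilon$-embedding. The dimension therefore lies between $Q_c(n,4\varepsilon)$ and $Q_c(n,\varepsilon)$. Since $4\varepsilon\le\sqrt\varepsilon\le n^{-\gamma/2}$, Theorem 2.1 applies to both. $\square$

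## 4 Conclusion

For $n^{-1/2+\gamma}\le\varepsilon\le n^{-\gamma}$, the dimension in [1] is optimal up to constants as soon as nodes of degree $\sqrt{\log n}$ must be embedded. Learning the embedding from the graph does not change this in the worst case. If only nodes of smaller degree $c$ matter, a fixed algebraic matrix attains the optimal order $c^2/\varepsilon^2$.

We have not determined $Q_c$ for all $c$ when $\varepsilon=n^{-o(1)}$. In particular, we do not know whether Theorem 2.3(c) extends to nonlinear embeddings in that range.

## References

[1] T. Tadić, C. Becker, J. Neville. Node similarities under random projections: limits and pathological cases. arXiv:2404.10148, 2024.

[2] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[3] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.

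[4] N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.* 273, 2003.

[5] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[6] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[7] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

[8] R. A. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity* 23, 2007.

[9] J. Nelson, H. L. Nguyễn, D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.* 441, 2014.

[10] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165, 2023.

[11] S. Silwal, D. P. Woodruff, Q. Zhang. Beyond worst-case dimensionality reduction for sparse vectors. *ICLR*, 2025.

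[12] M. Bun, J. Thaler. Approximate degree in classical and quantum computing. *Found. Trends Theor. Comput. Sci.* 15, 2022.

[13] F. R. K. Chung, R. L. Graham, R. M. Wilson. Quasi-random graphs. *Combinatorica* 9, 1989.

[14] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 1954.

---

# Appendix

- Part A develops the lifting argument, without reference to graphs.
- Part B constructs the hard graphs and proves Theorem 2.3.

## A Lifting Signed Tests

Throughout this part, $c\ge2$ and $I=\{1,\dots,m\}$. Finite sets and lists carry the uniform probability measure.

### A.I Kernels and the box norm

A *kernel* is a real function on a product of two finite sets. We write $\langle\lambda,Y\rangle=\mathbb E[\lambda Y]$, and $\|\lambda\|_p$ for the $L^p$ norm. The box norm is defined by
$$\|\lambda\|_\square^4=\mathbb E_{u,u'}\big(\mathbb E_i\,\lambda(i,u)\lambda(i,u')\big)^2.$$
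It is the $\ell_4$ norm of the singular values of the integral operator with kernel $\lambda$. Hence it is a norm, is invariant under transposition, and dominates the operator norm. Composition with an orthogonal projection does not increase it.

**Lemma A.1.** *For Euclidean vectors $a_i$ and $b_u$,*
$$\big|\mathbb E_{i,u}\,\lambda(i,u)(a_i,b_u)\big|\le\|\lambda\|_\square\,\max_i\|a_i\|\,\big(\mathbb E_{u,u'}(b_u,b_{u'})^2\big)^{1/4}.$$

*Proof.* The left side is at most $\max_i\|a_i\|$ times the square root of
$$\mathbb E_i\|\mathbb E_u\lambda(i,u)b_u\|^2=\mathbb E_{u,u'}\big[(b_u,b_{u'})\,\mathbb E_i\lambda(i,u)\lambda(i,u')\big].$$
Apply the Cauchy–Schwarz inequality to the last expression. $\square$

The next lemma says that a test of small box norm witnesses the Welch bound.

**Lemma A.2.** *Let $v_1,\dots,v_m\in\mathbb R^q$ be unit vectors, and suppose that $\Delta(i,j)=(v_i,v_j)-\mathbf 1_{i=j}$ satisfies $|\Delta|\le\varepsilon$. If $m\ge4q$ and $4\varepsilon\le\theta\le1$, there is a kernel $\sigma$ on $I\times I$ with*
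$$\|\sigma\|_2=1,\qquad\langle\sigma,\Delta\rangle\ge\frac1{2\sqrt q},\qquad\|\sigma\|_\infty\le\frac{4\varepsilon\sqrt q}{\theta},\qquad\|\sigma\|_\square^2\le2\varepsilon\theta\sqrt q.$$

*Proof.* Write $\Delta(i,j)=\sum_ke_k\xi_k(i)\xi_k(j)$, with $(\xi_k)$ orthonormal in $L^2(I)$. Then $\sum e_k^2\le\varepsilon^2$. The Gram matrix has trace $m$ and rank at most $q$, so the $q$ largest $e_k$ sum to $1-q/m\ge3/4$.

Let $\Delta'$ consist of the terms with $|e_k|\le\varepsilon\theta$. The discarded eigenvalues have absolute sum at most $\varepsilon/\theta\le1/4$. Those retained among the $q$ largest therefore sum to at least $1/2$, and $\|\Delta'\|_2\ge1/(2\sqrt q)$.

Since $\sum_ke_k^2\xi_k(i)^2=\mathbb E_j\Delta(i,j)^2\le\varepsilon^2$, we also have
$$|\Delta(i,j)-\Delta'(i,j)|\le\frac1{\varepsilon\theta}\sum_ke_k^2|\xi_k(i)\xi_k(j)|\le\frac\varepsilon\theta.$$
Set $\sigma=\Delta'/\|\Delta'\|_2$. The first three claims follow. For the last, $\|\sigma\|_\square^2\le\|\sigma\|_{\rm op}\|\sigma\|_2\le2\varepsilon\theta\sqrt q$. $\square$

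### A.II Lifting to all tuples

Let $U$ be finite, let $D,M\ge1$, and let $\lambda$ be a kernel on $I\times U$ with
$$\|\lambda\|_1\le1,\qquad\|\lambda\|_2\le D,\qquad\|\lambda\|_\infty\le M.\tag{3}$$
Put $W=(8D)^{2c}$ and $K=(16D)^{2c}$. Center the kernel by $\lambda^\circ(i,u)=\lambda(i,u)-\mathbb E_{i'}\lambda(i',u)$, and denote its positive and negative parts by $\lambda^\circ_\pm$. Define
$$\beta(u)=\mathbb E_i\lambda^\circ_+(i,u)=\mathbb E_i\lambda^\circ_-(i,u),\qquad\alpha(u)=1+\beta(u)+\frac{\|\lambda^\circ(\cdot,u)\|_2}{D},$$
$$\nu^\pm(i,u)=1+\frac{\lambda^\circ_\pm(i,u)-\beta(u)}{\alpha(u)}.$$
For each $u$, the functions $\nu^\pm(\cdot,u)$ are probability densities on $I$. They are bounded by $3M$ and have $L^2$ norm at most $2D$. Moreover, $\alpha(\nu^+-\nu^-)=\lambda^\circ$ and $\mathbb E\alpha\le3$.

For $s\in I^c$, define the *lift* $\Lambda$ by
$$w_l(s,u)=\prod_{j<l}\nu^+(s_j,u)\prod_{j>l}\nu^-(s_j,u),\qquad\Lambda(s,u)=\frac18\sum_{l=1}^c\lambda^\circ(s_l,u)\min\{w_l(s,u),W\}.\tag{4}$$
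For a kernel $Y$ on $I\times U$, put $\bar Y(s,u)=\frac1c\sum_lY(s_l,u)$.

**Lemma A.3.** *On $I^c\times U$,*
$$\|\Lambda\|_1\le\tfrac78,\qquad\|\Lambda\|_2\le\tfrac12(4D)^c,\qquad\|\Lambda\|_\infty\le KM,\qquad\|\Lambda\|_\square\le K\|\lambda\|_\square.$$
*If $|Y|\le1$, then $\langle\Lambda,\bar Y\rangle\ge\frac18\big(\langle\lambda,Y\rangle-\|\lambda\|_\square\big)-\frac1{16c}$.*

*Proof.* Let $\Lambda_0$ be the sum in (4) without the truncation at $W$. It telescopes:
$$\Lambda_0(s,u)=\frac{\alpha(u)}8\Big(\prod_l\nu^+(s_l,u)-\prod_l\nu^-(s_l,u)\Big).$$
Thus $\|\Lambda_0\|_1\le3/4$. Averaging $\Lambda_0$ over all coordinates except $s_l$ leaves $\lambda^\circ(s_l,u)/8$. Hence $\langle\Lambda_0,\bar Y\rangle=\langle\lambda^\circ,Y\rangle/8$.

The weight $w_l$ does not depend on $s_l$, and $\mathbb E_s(w_l-W)_+\le\mathbb E_sw_l^2/W\le16^{-c}$. Therefore
$$\|\Lambda-\Lambda_0\|_1\le\tfrac c8\|\lambda^\circ\|_1\,16^{-c}\le\tfrac1{16c}.$$
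The function $u\mapsto\mathbb E_i\lambda(i,u)$ has $L^2$ norm at most $\|\lambda\|_{\rm op}\le\|\lambda\|_\square$. These facts give the $L^1$ bound and the final claim.

The $L^\infty$ bound follows directly from (4). Independence of the coordinates gives $\|\Lambda\|_2\le\frac c8D(2D)^{c-1}\le\frac12(4D)^c$.

Finally, let $F_l$ be the $l$th summand in (4), without the factor $1/8$. Again by independence,
$$|\mathbb E_sF_l(s,u)F_l(s,u')|\le W^2\,|\mathbb E_i\lambda^\circ(i,u)\lambda^\circ(i,u')|.$$
So $\|F_l\|_\square\le W\|\lambda^\circ\|_\square\le W\|\lambda\|_\square$. Sum over $l$ and use $cW\le K$. $\square$

### A.III Passing to few tuples

We cannot afford a node for each of the $m^c$ tuples. We need one short list of tuples that works for every test.

**Lemma A.4.** *Let $H\ge16^c$ and $m\ge H^3$. Let $F_g:I^c\to[-H,H]$ be indexed by $g$ in a subset of $[-H,H]^J$, and suppose that*
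$$\|F_g-F_{g'}\|_\infty\le H^{2c}\|g-g'\|_\infty.$$
*Draw a list $\Omega$ of $\lceil JH^6\rceil$ independent uniform tuples with distinct entries. With probability at least $0.9$,*
$$|\mathbb E_{s\in\Omega}F_g(s)-\mathbb E_{s\in I^c}F_g(s)|\le1/H\qquad\text{for all }g.$$

*Proof.* Conditioning on distinct entries changes each mean by at most $Hc^2/m\le1/(4H)$.

Cover the parameter cube by at most $H^{4cJ}$ cubes of side $H^{-2c-1}/8$. Choose one admissible parameter from each cube that contains one. Replacing $g$ by its representative changes the difference of the two means by at most $1/(4H)$.

By Hoeffding's inequality, the sample mean of some representative deviates from its expectation by more than $1/(2H)$ with probability at most $2H^{4cJ}e^{-JH^2/8}\le0.1$. $\square$

**Proposition A.5.** *Let $D,M\ge1$ and $0<\delta\le1/(4c)$. Put $K=(16D)^{2c}$ and $H=(KM/\delta)^2$, and assume $m\ge H^3$. There is a list $\Omega$ of at most $8mH^6$ tuples with distinct entries that has the following properties.*

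*(a) Two independent uniform members of $\Omega$ share an entry with probability at most $4c^2/m$.*

*(b) For every finite $U$, every $\lambda$ satisfying (3), and every $Y$ with $|Y|\le1$, the restriction of $\Lambda$ to $\Omega\times U$ satisfies*
$$\|\Lambda\|_1\le1,\qquad\|\Lambda\|_2\le(4D)^c,\qquad\|\Lambda\|_\infty\le KM,\qquad\|\Lambda\|_\square\le K\|\lambda\|_\square+\delta,$$
$$\langle\Lambda,\bar Y\rangle\ge\tfrac18\big(\langle\lambda,Y\rangle-\|\lambda\|_\square-\tfrac1c\big).$$

*Proof.* For fixed $u,u'$, consider the three functions of $s$
$$|\Lambda(s,u)|,\qquad\Lambda(s,u)\bar Y(s,u),\qquad\Lambda(s,u)\Lambda(s,u').$$
Whatever $U$ is, these are given by fixed formulas in $J=7m$ parameters. The parameters are the columns of $\lambda^\circ,\nu^+,\nu^-$ at $u$ and $u'$, and the column of $Y$ at $u$.

The parameters are bounded by $3M$, and the functions by $(KM)^2\le H$. By (4), $\Lambda(s,u)$ is Lipschitz in the parameters with constant at most $c^2(3M)^c$. All three functions therefore have Lipschitz constant at most $3KMc^2(3M)^c\le H^{2c}$.

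Draw $\Omega$ as in Lemma A.4. With probability at least $0.7$, every mean in these three families is preserved to within $1/H\le\delta^2\le1/(16c)$. The probability in (a) has expectation at most $1/|\Omega|+c^2/m\le2c^2/m$, so (a) holds with probability at least $1/2$. Fix a list with both properties.

Part (b) now follows from Lemma A.3. The first family controls the $L^1$ norm, and the second controls the correlation. The third shows that $\|\Lambda\|_2^2$ and $\|\Lambda\|_\square^2$ each increase by at most $\delta^2$. $\square$

## B Hard Graphs

Given a list $\Omega$ of $c$-tuples with distinct entries in $I$, define a graph $G(\Omega)$ as follows. Start with $m$ hubs, and attach one leaf to each. For every $s\in\Omega$, add a node adjacent to the hubs $s_1,\dots,s_c$. There are $2m+|\Omega|$ nodes.

Consider any $\varepsilon$-embedding of $L_c$ in this graph. Write $v_i$ for the vector of the $i$th leaf and $x_s$ for that of the node $s$. Define
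$$\Delta(i,j)=(v_i,v_j)-\mathbf 1_{i=j},\qquad Y=\Delta/\varepsilon,\qquad y_s=\frac1{\sqrt c}\sum_lv_{s_l},\qquad\psi_s=x_s-y_s.$$
Then $|Y|\le1$. The vector $\psi_s$ is the nonlinear part of the embedding. Since $(x_s,y_s)\ge1-\varepsilon\sqrt c$ and $\|y_s\|^2\le1+(c-1)\varepsilon$, we have
$$\|\psi_s\|^2\le3c\varepsilon.\tag{5}$$

### B.I Proof of Theorem 2.3(a)

*The graph.* Set
$$K_1=16^{2c},\qquad K_2=(16\cdot4^c)^{2c},\qquad\delta=\frac1{4c^2K_2},\qquad\theta=\frac1{8c^5K_1^2K_2^2},$$
$$M_1=4c/\theta,\qquad M_2=K_1M_1,\qquad m=\lceil4c^2/\varepsilon^2\rceil.$$
Let $\Omega_1$ and $\Omega_2$ be the lists of Proposition A.5 for $(D,M)=(1,M_1)$ and $(D,M)=(4^c,M_2)$. Let $\Omega$ be their concatenation.

The numbers $K_i$, $M_i$, $1/\delta$ and $1/\theta$ are all $e^{O(c^2)}$. Hence, if $C_0$ is large enough, the hypothesis on $m$ in that proposition holds, $4\varepsilon\le\theta$, and $G(\Omega)$ has at most $n$ nodes. This graph is fixed before the embedding is chosen.

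*The test.* Take an $\varepsilon$-embedding in dimension $q$. We may assume $q\le c^2/\varepsilon^2$, so that $m\ge4q$. Lemma A.2 gives $\sigma$ with
$$\|\sigma\|_1\le\|\sigma\|_2=1,\qquad\|\sigma\|_\infty\le M_1,\qquad\|\sigma\|_\square\le\frac1{2c^2K_1K_2},\qquad a:=\langle\sigma,Y\rangle\ge\frac1{2\varepsilon\sqrt q}.$$
Lift $\sigma$ to a kernel $\lambda$ on $\Omega_1\times I$. By Proposition A.5,
$$\|\lambda\|_1\le1,\quad\|\lambda\|_2\le4^c,\quad\|\lambda\|_\infty\le M_2,\quad\|\lambda\|_\square\le\frac3{4c^2K_2},\quad\langle\lambda,\bar Y\rangle\ge\frac{a-2/c}8.$$
Transpose $\lambda$ and $\bar Y$, and lift again, now with the list $\Omega_2$ and $U=\Omega_1$. We obtain a kernel $\Lambda$ on $\Omega_2\times\Omega_1$ such that
$$\|\Lambda\|_1\le1,\qquad\|\Lambda\|_\square\le\frac1{c^2},\qquad\langle\Lambda,Y^*\rangle\ge\frac{a-18/c}{64},\tag{6}$$
where $Y^*(s,t)=c^{-2}\sum_{l,l'}Y(s_l,t_{l'})$.

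*The error.* The kernel $f(s,t)=(x_s,x_t)-|s\cap t|/c$ is bounded by $\varepsilon$ in absolute value. It decomposes as
$$f(s,t)=c\varepsilon Y^*(s,t)+(\psi_s,x_t)+(x_s,\psi_t)-(\psi_s,\psi_t).\tag{7}$$
Nodes with disjoint tuples have true similarity zero. So Proposition A.5(a) gives, in each of the two lists,
$$\mathbb E_{t,t'}(x_t,x_{t'})^2\le\varepsilon^2+4c^2/m\le2\varepsilon^2.$$
Pair (7) with $\Lambda$, and use Lemma A.1 together with (5). Each of the two middle terms contributes at most
$$\sqrt{3c\varepsilon}\,(2\varepsilon^2)^{1/4}\|\Lambda\|_\square\le2c\varepsilon\|\Lambda\|_\square$$
in absolute value. The last term contributes at most $3c\varepsilon\|\Lambda\|_\square$. By (6), the three together contribute at most $7\varepsilon/c\le4\varepsilon$. Therefore
$$\varepsilon\ge\langle\Lambda,f\rangle\ge\varepsilon\,\frac{ca-18}{64}-4\varepsilon.$$
It follows that $ca\le338$, and so $q\ge c^2/(676\varepsilon)^2\ge10^{-6}c^2/\varepsilon^2$. $\square$

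### B.II Proof of Theorem 2.3(b)

Here we lift only once. We bound the nonlinear term directly, which avoids the factor $K$ in the box norm estimate. Put
$$D=1,\qquad K=16^{2c},\qquad M=2\sqrt c/\varepsilon,\qquad H=(KM/\varepsilon)^2,\qquad m=\lceil H^3\rceil.$$

*The test.* Consider any unit vectors $v_1,\dots,v_m\in\mathbb R^q$ with $|\Delta|\le\varepsilon$ and $q\le c/\varepsilon^2$. The matrix $\Sigma=\mathbb E_iv_iv_i^\top$ has trace $1$, and $\|\Sigma\|_F^2\le\varepsilon^2+1/m\le2\varepsilon^2$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $4\varepsilon^2$. Then $\operatorname{tr}(\Pi\Sigma)\ge1/2$, so $h:=\|\Pi\Sigma\|_F\ge1/(2\sqrt q)$.

The kernel $\sigma(i,j)=(\Pi v_i,v_j)/h$ satisfies $\|\sigma\|_2=1$ and $\|\sigma\|_\infty\le M$. It also satisfies
$$\|\sigma\|_\square^2\le\frac{4\varepsilon^2}h\le8\varepsilon\sqrt c\le\frac4{c^2},\qquad a:=\langle\sigma,Y\rangle\ge\frac1\varepsilon\Big(h-\frac1{hm}\Big)\ge\frac1{4\varepsilon\sqrt q}.$$
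Let $\Lambda$ be its lift (4), and put $B(s)=\|\mathbb E_j\Lambda(s,j)v_j\|$.

We have $\sigma^\circ(i,j)=(z_i,v_j)/h$, where $z_i=\Pi v_i-\mathbb E_{i'}\Pi v_{i'}$. The matrix $\mathbb E_iz_iz_i^\top$ has operator norm at most $4\varepsilon^2$. Fix $l$ and all coordinates of $s$ except $s_l$. Set $\omega_j=\min\{w_l(s,j),W\}$ and $\Gamma=\mathbb E_j\omega_jv_jv_j^\top$. Then
$$\mathbb E_{s_l}\|\mathbb E_j\sigma^\circ(s_l,j)\omega_jv_j\|=\frac{\mathbb E_i\|\Gamma z_i\|}h\le\frac{2\varepsilon\|\Gamma\|_F}h,\qquad\|\Gamma\|_F\le\varepsilon\,\mathbb E_j\omega_j+\frac W{\sqrt m}.$$
Now average over the other coordinates, using $\mathbb E_sw_l=1$ and $W/\sqrt m\le\varepsilon$. Summing over $l$ gives
$$\mathbb E_{s\in I^c}B(s)\le\frac{c\varepsilon^2}{2h}\le c^{3/2}\varepsilon.\tag{8}$$

*The graph.* Let $(v_i)$ range over all such systems, padded with zeros to dimension $\lfloor c/\varepsilon^2\rfloor$. The functions $|\Lambda(\cdot,j)|$, $\Lambda(\cdot,j)\bar Y(\cdot,j)$ and $B$ depend on at most $J=5m^2$ parameters: the entries of $\sigma^\circ,\nu^+,\nu^-,Y$ and the coordinates of the $v_i$. They are bounded by $KM$, and have Lipschitz constant at most $c^2(3M)^c+KM^2\le H^{2c}$.

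Lemma A.4 therefore gives a single list $\Omega$ that preserves all their means to within $1/H$. The graph $G(\Omega)$ has $(2^c/\varepsilon)^{O(1)}\le n$ nodes.

*The error.* Take an $\varepsilon$-embedding of $L_c$ in this graph. We may assume $q\le c/\varepsilon^2$. The error between the node $s$ and the $j$th leaf is
$$\sqrt c\,\varepsilon\bar Y(s,j)+(\psi_s,v_j).$$
Pair it with $\Lambda$ on $\Omega\times I$. By Lemma A.3 and the choice of $\Omega$, we have $\|\Lambda\|_1\le1$ and $\langle\Lambda,\bar Y\rangle\ge(a-3/c)/8$. By (5), (8) and $\varepsilon\le c^{-4}$, the nonlinear term contributes at most $\sqrt{3c\varepsilon}\,(c^{3/2}\varepsilon+1/H)\le3\varepsilon$ in absolute value. Thus
$$1\ge\sqrt c\,(a-3/c)/8-3.$$
Hence $a\sqrt c\le35$, and $q\ge c/(140\varepsilon)^2\ge10^{-5}c/\varepsilon^2$. $\square$

### B.III Proof of Theorem 2.3(c)

*The graph.* Put $L=\log(1/\varepsilon)$. By monotonicity in $c$, we may assume $c^2\le L$. For a large absolute constant $C_1\le C_0$, set
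$$k=\lfloor\log n/(C_1L)\rfloor\ge1,\qquad r=2c^216^{ck}.$$
Let $m$ be the least multiple of $r$ that is at least $2\varepsilon^{-4k}$. Divide $m$ hubs into blocks of size $r$. For each nonempty subset $S$ of a block with $|S|\le c$, add a node with neighborhood $S$. There are at most $2mr^c\le e^{C_1kL}\le n$ nodes.

Take a linear $\varepsilon$-embedding. Let $v_i$ be the vectors of the singletons and $x_S$ those of the sets, and define $\Delta$ as before. We may assume $q\le kc^2/\varepsilon^2$. Then $t=\sqrt{k/(e(q+k))}$ satisfies $t\ge\varepsilon^2$.

*Many large errors.* Welch's inequality [3] states that $\mathbb E_{i,j}(v_i,v_j)^{2k}\ge\binom{q+k-1}k^{-1}$. The right side is at least $t^{2k}$, so
$$\mathbb E\Delta^{2k}\ge t^{2k}-1/m\ge t^{2k}/2.$$
Put $\tau_j=2^{j-3}t$. For some $j\ge1$ we have $\mathbb P(|\Delta|\ge\tau_j)\ge8^{-jk}$, since otherwise
$$\mathbb E\Delta^{2k}\le\tau_1^{2k}+\sum_{j\ge1}\tau_{j+1}^{2k}8^{-jk}\le t^{2k}/8.$$
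We claim that $\varepsilon\ge ct/32$. If $j>c$, this follows from $\varepsilon\ge\tau_j\ge ct/2$.

*A complete bipartite subgraph.* Suppose $j\le c$, and put $b=\lfloor c/j\rfloor$. There are a sign $\zeta$ and two blocks, possibly equal, such that $\zeta\Delta\ge\tau_j$ on at least a fraction $16^{-jk}$ of their pairs. Call these pairs linked.

Choose $b$ independent uniform elements of the first block. By convexity, the expected number of elements of the second block linked to all of them is at least $r16^{-jkb}\ge2c^2$. Choices with a repeated element contribute at most $b^2\le c^2$ to this expectation. Hence there are $b$-element sets $S,S'$, one in each block, with $\zeta\Delta\ge\tau_j$ on $S\times S'$. They are disjoint because $\Delta(i,i)=0$.

*The error.* By linearity, $x_S$ is the normalization of $z_S=\sum_{i\in S}\ell_iv_i$, where $\ell_i>0$ is the norm of the column of $R$ at hub $i$. We have
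$$\|z_S\|=\sum_{i\in S}\ell_i(x_S,v_i)\le(b^{-1/2}+\varepsilon)\sum_{i\in S}\ell_i\le2b^{-1/2}\sum_{i\in S}\ell_i,$$
and likewise for $S'$. Consequently,
$$\varepsilon\ge|(x_S,x_{S'})|\ge\frac{b\tau_j}4\ge\frac{2^jct}{64j}\ge\frac{ct}{32}.$$
This proves the claim, which gives $q+k\ge kc^2/(1024e\varepsilon^2)$. Since $\varepsilon\le1/100$, we get $q\ge kc^2/(2048e\varepsilon^2)$. The result follows from $k\ge\log n/(2C_1L)$. $\square$
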